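# Distributed learning in overparameterized Restricted Boltzmann machines in the teacher–student setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann machines (RBM) are often given more hidden units than their data requires. Replica calculations predict that this is harmless: a student RBM should learn the uncorrelated patterns of a teacher RBM one-to-one, with a performance that does not depend on its width. We prove this prediction for students at most as wide as the teacher, and disprove it for wide students. With binary weights, three extra hidden units break one-to-one learning at every temperature once the dataset is large. With Gaussian weights, it breaks at every load between a constant multiple of the critical load and a constant. We then solve the wide Gaussian student along its low-temperature learning curve, for arbitrary correlations between the teacher patterns. Every individual overlap with the teacher tends to zero and the student patterns become orthogonal with equal norms, while their collective overlap has an explicit non-zero limit. In particular, no subnetwork of bounded size has learned the teacher patterns. Our estimates are uniform in the width and do not assume replica symmetry.

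## 1. Introduction

Restricted Boltzmann machines (RBM) (Hinton, 2002; Smolensky, 1986) are generative models whose hidden units are commonly read as detectors of features of the data. The number of features is unknown in practice, so one uses many hidden units and hopes that the unnecessary ones stay idle. The *teacher–student setting*, in which one RBM learns from the samples of another, allows this hope to be tested.

An RBM has visible units $\sigma\in\{\pm1\}^N$, hidden units $\tau\in\{\pm1\}^P$ and weights $\xi\in\mathbb R^{P\times N}$, whose rows are called patterns. At inverse temperature $\beta$, it generates data from

$$P_\beta(\sigma|\xi)=\frac{2^{-N}}{Z_\beta(\xi)}\prod_{\mu=1}^P\cosh\Big(\frac{\beta}{\sqrt N}\,\xi^\mu\cdot\sigma\Big).\tag{1}$$

A student with prior $P(\xi)$ learns from $M=\alpha N$ examples by sampling the posterior

$$P_\beta(\xi|\sigma^1,\dots,\sigma^M)=\mathcal Z_P^{-1}P(\xi)\prod_{a=1}^M2^NP_\beta(\sigma^a|\xi).\tag{2}$$

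With one hidden unit on each side, the replica method gives the critical load $\alpha_{\rm crit}=\beta^{-4}$ (Huang, 2017). Barra, Genovese, Sollich, and Tantari (2017) conjectured that adding hidden units to both machines changes nothing, and Hou, Wong, and Huang (2019) confirmed this with replicas for two units. Thériault, Tosello, and Tantari (2025) derived the replica-symmetric (RS) equations for a student with $P$ units and a teacher with $P^*$ possibly correlated patterns. Without correlations, they found a permutation symmetry breaking (PSB) solution. In it, $\min(P,P^*)$ student patterns learn distinct teacher patterns as well as a single unit would, and the others learn nothing. Numerical comparisons at $P=P^*+1$ led them to suggest that this solution is always favored over many-to-one solutions. They used it as a model of the lottery ticket hypothesis (Frankle & Carbin, 2019).

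Rigorous work has not decided this question. Miolane (2017) solved spiked matrix estimation when the rank is known. Xu, Krzakala, and Zdeborová (2025) related RBMs to spiked matrices and described message passing and gradient descent at any fixed width. Variational formulas are now available for non-convex spin glasses (Ali et al., 2026; Chen, Ho, & Issa, 2026), but the present question concerns the optimizer of such a problem as its dimension grows. Unspecialized phases are familiar in supervised learning (Aubin et al., 2018; Schwarze, 1993; see also arXiv:2612.35680). In fixed dimension, overfitted mixtures can either empty or merge their extra components (Rousseau & Mengersen, 2011).

In this work, we show that the PSB picture is exact for $P\le P^*$ and fails for wide students, and we find what replaces it. In Section 2, we define the model. In Section 3.1, we treat narrow students. In Section 3.2, we give two regions where the PSB solution is not the equilibrium. In Section 3.3, we compute the distributed solution, which is our main result, and discuss lottery tickets. The proofs are in the Appendices.

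## 2. Model

The teacher has patterns $\xi^*\in\mathbb R^{P^*\times N}$ and inverse temperature $\beta^*$. We consider two priors.

- *Binary patterns.* The entries of $\xi^*$ and $\xi$ are independent uniform signs. We then set $Q=I$.
- *Gaussian patterns.* The columns of $\xi^*$ are i.i.d. $\mathcal N(0,Q)$, where $Q$ is positive definite with unit diagonal. The entries of $\xi$ are i.i.d. standard Gaussians conditioned on $|\xi_i^\mu|\le\log N$. This conditioning removes a vanishing prior mass and justifies the expansion of $Z_\beta$ used in the replica calculation.

Let $R$ be the covariance matrix of the law proportional to $\exp(\frac12\beta^{*2}\tau^TQ\tau)$ on $\{\pm1\}^{P^*}$. We write

$$t=\alpha\beta^2,\qquad t_*=\alpha\beta^{*2},\qquad\rho=\frac t{1+t}.$$

The order parameters are the magnetization $m=\xi^*\xi^T/N$ and the student overlap $s=\xi\xi^T/N$. The column $m^\nu$ of $m$ lists the overlaps of student pattern $\nu$ with the teacher patterns.

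The free entropy is $f_P=\frac1N\log\mathcal Z_P$. We compare it with that of hidden units trained on pure noise. For $X\in\mathbb R^{M\times N}$, define the single-unit partition function

$$z(X)=\mathbb E_{\xi,\tau}\exp\Big(\frac\beta{\sqrt N}\tau^TX\xi-\frac t2|\xi|^2\Big),\tag{3}$$

where $\xi\in\mathbb R^N$ follows the unconditioned prior and $\tau$ is uniform on $\{\pm1\}^M$. With $G$ a standard Gaussian matrix, we set

$$f_{\rm SG}=\frac1N\mathbb E\log z(G),\qquad\Delta_P=f_P-Pf_{\rm SG}.$$

We never need the value of the spin-glass free entropy $f_{\rm SG}$.

The limit $N\to\infty$ is always taken first. A statement holds *with high probability* (whp) if its probability over the teacher, the data and the posterior sample tends to one.

## 3. Results and discussion

### 3.1. Narrow students: independence of the number of hidden units

For a real random variable $x$, let $\psi_x(r)$ be the Kullback–Leibler (KL) divergence of $\sqrt r\,x+\zeta$ from $\zeta$, where $\zeta$ is an independent standard Gaussian. The RS free entropy of the problem with one hidden unit is

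$$f_{\rm RS}=\sup_{q\ge0}\inf_{\hat q\ge0}\Big\{\psi_\xi(\hat q)+\alpha\psi_\tau(\beta^2q)-\tfrac12q\hat q\Big\}.\tag{4}$$

**Theorem 1.** *Let $Q=I$, $\beta=\beta^*$ and $P\le P^*$, with either prior. Then $f_P\to Pf_{\rm RS}$ in probability.*

*Suppose also that $\alpha\beta^4>1$ and that $\beta$ lies outside a countable set depending on $\alpha$. Let $m_1$ be a median of $|m|$ in the problem with $P=P^*=1$ and the same $N$. Then $\liminf m_1>0$. For every $\varepsilon>0$, whp there is an injection $\pi$ from student units to teacher units such that*

$$\big|\,|m^{\gamma\nu}|-m_1\delta_{\gamma,\pi(\nu)}\big|\le\varepsilon\quad\text{for all }\gamma,\nu.$$

A student with $P<P^*$ is outside the Nishimori line and could in principle learn mixtures of teacher patterns. The entropy power inequality rules this out (Appendix C).

### 3.2. Wide students: failure of one-to-one learning

**Theorem 2.** *Let $Q=I$ and $\beta=\beta^*$. There are an absolute constant $K$ and a threshold $\alpha_0(\beta,P^*)$ with the following property. Assume that either*

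*(a) the patterns are Gaussian, $K\beta^{-4}\le\alpha\le1/K$ and $P\ge KP^*(1+t)$, or*

*(b) the patterns are binary, $\alpha\ge\alpha_0(\beta,P^*)$ and $P\ge P^*+3$.*

*Then there is $\delta>0$, independent of $P$, such that whp*

$$\sum_{\nu\notin\mathcal A}|m^\nu|^2\ge\delta\quad\text{for every set }\mathcal A\text{ of }P^*\text{ hidden units}.\tag{5}$$

*The configurations violating (5), which include the PSB solution, have exponentially small posterior probability whp.*

The mechanism is easiest to see with binary patterns. Split the visible layer into four quarters, and make four copies of a teacher pattern, each with a different quarter flipped. The copies are orthogonal, so they have the same $Z_\beta$ to leading order as one perfect copy and three unrelated patterns. Each has magnetization $1/2$, so the total squared magnetization is also the same. Since $\log\cosh$ is concave in the square of its argument, the four imperfect copies have the larger likelihood.

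### 3.3. The distributed solution

#### 3.3.1. Gaussian patterns

At low temperature, the PSB magnetization is $\rho=t/(1+t)$. The whole learning curve therefore lies in the regime where $\beta$ is large and $t$ is fixed. We solve the wide student there. The structure of the data enters through

$$L=t_*Q^{1/2}RQ^{1/2}.$$

Up to the factor $t_*$, this matrix has the spectrum of $QR$, whose largest eigenvalue gives the critical load of Thériault et al. (2025). Define

$$g(\ell)=(1+\rho)\ell-\log(1+\ell),\qquad h(\ell)=\frac{\ell\,[\rho+(1+\rho)\ell]}{(1+t)(1+\ell)^2}.$$

**Theorem 3.** *Consider Gaussian patterns, and fix $P^*$ and $t,t_*,\varepsilon>0$. There is $K$ such that, for every $P\ge K$, every $\beta\ge K$ and every $Q$, whp*

$$\big|\Delta_P-\tfrac12\operatorname{tr}g(L)\big|\le\varepsilon,\tag{6}$$

$$\sum_{\nu=1}^P|m^\nu|^4\le\varepsilon,\qquad\big\|mm^T-Q^{1/2}h(L)Q^{1/2}\big\|\le\varepsilon,\qquad\big\|s-(1-\rho^2)I\big\|\le\varepsilon,\tag{7}$$

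*where $\|\cdot\|$ is the operator norm. If $Q=I$, $t_*=t$, $P$ is large and $\beta\ge P^2$, then $\sum_\nu|m^\nu|^4$ is whp between two positive constant multiples of $1/P$.*

Eqs. (6) and (7) require no relation between $P$ and $\beta$. In particular, one may let $P\to\infty$ at a fixed low temperature, where the spin-glass contribution $Pf_{\rm SG}$ dwarfs the signal.

For $Q=I$ and $\beta=\beta^*$, the low-temperature limits compare as follows.

| | PSB solution | Wide student |
|---|---|---|
| $\Delta_P/P^*$ | $\frac12\rho t$ | $\frac12[\rho t+t-\log(1+t)]$ |
| Largest magnetization | $\rho$ | $0$ |
| $mm^T$ | $\rho^2I$ | $2\rho^2(1-\rho)I$ |
| Squared norms $s^{\nu\nu}$ | $1$ for $P^*$ units, $1-\rho^2$ otherwise | $1-\rho^2$ for all units |
| $ms^{-1}m^T$ | $\rho^2I$ | $\frac{2\rho^2}{1+\rho}I$ |

The distributed solution has the larger free entropy for every $t>0$, even when a narrow student would recover the teacher almost perfectly. The last row gives the squared cosine between a teacher pattern and the span of the student patterns. Width thus improves the alignment of this span while erasing the alignment of each unit.

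#### 3.3.2. Binary patterns

Binary students lose their individual magnetizations too, and more data does not restore them.

**Theorem 4.** *Consider binary patterns with $\beta=\beta^*$, and fix $P^*$ and $\varepsilon>0$. There is $K$ such that, if $\beta\le1/K$, $P\ge K$ and $\alpha\ge K\beta^{-6}$, then whp*

$$\sum_\nu|m^\nu|^4\le\varepsilon,\qquad\|mm^T-2I\|\le\varepsilon.$$

#### 3.3.3. Consequences for the lottery ticket hypothesis

In the PSB solution, the trained student contains $P^*$ units that perform as well as the whole network. For Gaussian patterns, their larger norms identify them. In the regimes of Theorems 3 and 4, any $n$ units carry a total squared magnetization of at most $\sqrt{n\varepsilon}$. No rule for pruning hidden units can therefore extract a bounded subnetwork that has learned the teacher patterns.

This is a statement about the trained network at equilibrium. It does not contradict the rewinding experiment of Thériault et al. (2025), in which the pruned network is trained again.

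## 4. Conclusion

The performance of a student RBM is independent of the number of hidden units as long as the student is no wider than the teacher. Beyond that point, the extra units can take part in learning, and in wide students they can share the teacher patterns so evenly that none of them is a feature detector. For Gaussian patterns at low temperature, we obtained the excess free entropy and the order parameters of this solution in closed form.

We have not shown that the magnetizations vanish exactly as $P\to\infty$ at fixed $\beta$, only that they are uniformly small when $\beta$ is large. We also expect Gaussian students to return to one-to-one learning at very large loads. Locating that transition, and letting $P$ grow with $N$, remain open.

## Appendix A. Definitions and Gaussian data

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\langle J,J'\rangle=\operatorname{tr}J^TJ'$, and $J^\circ$ for $J$ with its diagonal set to zero. For symmetric $J$, let

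$$\Lambda(J)=\log\mathbb E_\tau\exp(\tfrac12\tau^TJ^\circ\tau).$$

By Jensen's inequality, deleting an index can only lower $\Lambda$. In particular, $\Lambda(J)\ge\log\cosh J_{\mu\nu}\ge0$ for $\mu\ne\nu$.

For $\tau\in\{\pm1\}^{M\times P}$, put $\hat\tau=\tau/\sqrt M$ and $C=\hat\tau^T\hat\tau$. Inequalities between random quantities hold whp. An event is *negligible* if its posterior probability is whp at most $e^{-cN}$ for some $c>0$.

Let the $M$ rows of $\tau^*$ be i.i.d. with the law defining $R$, and let $\xi^*,\tau^*,G$ be independent. The *Gaussian model* uses the unconditioned prior and is defined by

$$X=\frac{\beta^*}{\sqrt N}\tau^*\xi^*+G,\qquad\mathcal Z_P=\mathbb E_{\xi,\tau}\exp\Big(\frac\beta{\sqrt N}\operatorname{tr}\tau^TX\xi^T-\frac{Nt}2\operatorname{tr}s-M\Lambda(\beta^2s)\Big).\tag{A.1}$$

The next lemma combines the expansion of $Z_\beta$ in Thériault et al. (2025) and Xu et al. (2025) with Lindeberg's method (Korada & Montanari, 2011).

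**Lemma 1.** *The free entropies of (2) and (A.1) can be coupled to differ by $o(1)$. A condition on $(m,s)$ that is negligible for (A.1) is negligible for (2).*

*Proof.* In both models, the data matrix has norm $O(\sqrt N)$, so the logarithm of the weight is at most $O(N\sqrt{\operatorname{tr}s})$. The free entropy of $\{\operatorname{tr}s>K\}$ therefore tends to $-\infty$ with $K$. Here and later, we may thus take $s$ bounded.

First use the conditioned prior in both models, and put $\epsilon_N=\log N/\sqrt N$. Expanding $\log\cosh$ gives

$$\log Z_\beta(\xi)=\tfrac12\beta^2\operatorname{tr}s+\Lambda(\beta^2s)+O(N\epsilon_N^4).$$

Given $\xi^*$ and the teacher's hidden units $\tau^*$, the $\sigma_i^a$ are independent with means $\tanh b_{ai}$, where $b=\beta^*\tau^*\xi^*/\sqrt N$. Replace them one at a time by $b_{ai}+G_{ai}$. The first moments differ by $O(\epsilon_N^3)$ and the second moments by $O(\epsilon_N^2)$. Under any restriction on $(m,s)$, the $k$th derivative of the log partition function in one entry is $O(\epsilon_N^k)$. Its conditional mean therefore changes by $O(N^2\epsilon_N^3)=o(N)$. Its conditional variance is $O(N^2\epsilon_N^2)$ by the Efron–Stein inequality.

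The conditional law of a row of $\tau^*$ converges to the law in (A.1). The two versions of $\tau^*$ can thus be coupled to differ in $o(M)$ rows, which changes $X$ by $o(\sqrt N)$ in norm.

Finally, with the unconditioned Gaussian prior, the joint law of $G$ and the posterior sample is invariant under rotations that fix the teacher patterns. The sample therefore has entries $O(\sqrt{\log N})$ whp, and conditioning the prior changes the free entropy by $o(1)$. ∎

From now on we work with (A.1). Let $\mathcal P_X$ be the Gibbs measure of (3). The weight of $P$ units is $e^{-M\Lambda(\beta^2s)}\le1$ times the product of their single-unit weights, and

$$\mathcal Z_{P+1}\le\mathcal Z_P\,z(X).\tag{A.2}$$

The unrestricted free entropies used below are locally Lipschitz in $X/\sqrt N$ for the operator norm, grow at most quadratically, and are invariant under permutations of rows and columns. The empirical laws of the teacher variables concentrate exponentially in quadratic Wasserstein distance. Together with Gaussian concentration, this shows that a fixed deviation of such a free entropy from its mean has exponentially small probability.

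## Appendix B. Spare hidden units

A new hidden unit can always be placed in a spin-glass state orthogonal to all the others. The proof adapts the disorder chaos argument of Chatterjee (2009).

**Lemma 2.** *For either prior, $\Delta_{P+1}\ge\Delta_P-o(1)$.*

*Proof.* Restrict $z$ and $\mathcal P_G$ to $|\xi|^2\le KN$, with $K$ large enough to leave the free entropy unchanged up to $o(1)$. Let $G_u=uG+\sqrt{1-u^2}\,G'$, where $G'$ is an independent copy of $G$. Let $\langle\cdot\rangle_u$ average over independent samples from $\mathcal P_G$ and $\mathcal P_{G_u}$. Denote their normalized overlaps by $r_\xi,r_\tau$, and put $U=r_\xi^2+r_\tau^2$.

The two exponents have cross-covariance $uNt\,r_\xi r_\tau$. Gaussian integration by parts writes $\partial_u\mathbb E\langle e^{\lambda NU}\rangle_u$ as a sum of four terms $\pm Nt\,\mathbb E\langle e^{\lambda NU}r_\xi'r_\tau'\rangle$. In each, the primed overlaps belong to a pair of replicas with the same law as the original pair. Since $|r_\xi'r_\tau'|\le U'/2$, the rearrangement inequality gives

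$$\partial_u\mathbb E\langle e^{\lambda NU}\rangle_u\le2Nt\,\mathbb E\langle Ue^{\lambda NU}\rangle_u\qquad(\lambda\ge0).$$

Hence $\mathbb E\langle e^{(\lambda-2tu)NU}\rangle_u$ is non-increasing for $u\le\lambda/2t$. At $u=0$ it is bounded for small $\lambda$, by invariance under sign flips and, for Gaussian $\xi$, rotations. Thus $\varphi(u)=\mathbb E\langle r_\xi^2\rangle_u$ is $O(1/N)$ at some fixed $u>0$.

Let $S(G)$ be the mean of $\xi\xi^T/N$ under $\mathcal P_G$. Its Hermite expansion gives $\varphi(u)=\mathbb E\operatorname{tr}S(G)S(G_u)=\sum_kc_ku^k$, with $c_k\ge0$ and $\sum_kc_k\le K^2$. Each $c_k$ tends to zero. So, for every $u<1$,

$$\mathbb E\big\|\mathbb E[S(G_u)\mid G]\big\|_F^2=\varphi(u^2)\to0.$$

Fix $\varepsilon>0$, $u<1$ and a typical $G$. Take any $P+P^*$ vectors of norm $O(\sqrt N)$. By Markov's inequality and concentration, some $G'$ of norm $O(\sqrt N)$ has the following two properties. First, $z(G_u)\ge e^{N(f_{\rm SG}-\varepsilon)}$. Second, half of the mass of $\mathcal P_{G_u}$ has overlaps at most $\varepsilon$ in absolute value with all these vectors. Replacing $G_u$ by $G$ changes the exponent by $O(N\sqrt{1-u})$.

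Apply this to the teacher patterns and to each bounded configuration of $P$ student patterns. On the resulting set, the signal term of the new unit and the change in $M\Lambda$ are $O(\varepsilon N)$. Let $\varepsilon\to0$ and $u\to1$. ∎

**Lemma 3.** *Let $Q=I$ and $\beta=\beta^*$. For $x\in\mathbb R^{P^*}$, the single-unit free entropy restricted to $|m-x|\le\varepsilon$ is at most $f_{\rm SG}+\frac12\alpha\beta^4|x|^2+O(\varepsilon)$.*

*Proof.* After summing over $\tau$, example $a$ contributes $\cosh(\beta^2\tau_a^*\cdot m+\beta G_a\cdot\xi/\sqrt N)$. Replace $m$ by $x$ and drop the restriction. The rows $G_a$ are symmetric, and averaging $\cosh(b\pm b')$ gives $\cosh b\cosh b'$. Jensen's inequality over their signs bounds the conditional mean of the log partition function by $Nf_{\rm SG}+\sum_a\log\cosh(\beta^2\tau_a^*\cdot x)$. Conclude with $\log\cosh b\le b^2/2$ and Gaussian concentration. ∎

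## Appendix C. Narrow students

This Appendix proves Theorem 1.

**Upper bound.** For a unit vector $e\in\mathbb R^{P^*}$, let $X_e=\beta(\tau^*e)(e^T\xi^*)/\sqrt N+G$. Since $z$ is a probability density with respect to the law of $G$, we have $\mathbb E\log z(X_e)\le\mathrm{KL}(X_e\|G)$. Equality holds when $e$ is a coordinate vector.

By Miolane (2017, Theorem 1), $\frac1N\mathrm{KL}(X_e\|G)$ converges to a limit $f(e)$. It is given by (4) with the variables $e\cdot\xi_i^*$ and $e\cdot\tau_a^*$, and the supremum is attained. Since $\psi_\xi(r)$ and $\psi_\tau(r)$ are convex and equal to $r^2/4+o(r^2)$, we have $f_{\rm RS}>0$ when $\alpha\beta^4>1$.

For i.i.d. variables $Y_\gamma$ with finite variance and differential entropy, the entropy of $\sum_\gamma e_\gamma Y_\gamma$ is at least that of $Y_1$. This form of the entropy power inequality is strict unless $Y_1$ is Gaussian or $\pm e$ is a coordinate vector (Carlen & Soffer, 1991). Applying it to $Y_\gamma=\sqrt r\,x_\gamma+\zeta_\gamma$ gives $\psi_{e\cdot\xi}\le\psi_\xi$ and $\psi_{e\cdot\tau}\le\psi_\tau$. The second inequality is strict for $r>0$ and $e$ off the axes. Thus $f(e)\le f_{\rm RS}$, strictly off the axes if $f_{\rm RS}>0$.

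When $m$ is within $\varepsilon$ of the line $\mathbb Re$, the single-unit exponents for $X$ and $X_e$ differ by $O(\varepsilon N)$. A finite cover gives $\frac1N\log z(X)\le f_{\rm RS}+o(1)$. If $f_{\rm RS}>0$, it also shows that magnetizations at a fixed distance from all the axes have strictly smaller free entropy.

**Lower bound.** The likelihood ratio of $X$ to $G$ is (A.1) with $P=P^*$ and the last two terms of the exponent replaced by $-\frac{Nt}2\operatorname{tr}Cs$. By the Nishimori identity, its posterior has $(C,s)\to(I,I)$. The two exponents differ by $o(N)$ there, so $f_{P^*}\ge\frac1N\mathrm{KL}(X\|G)-o(1)$.

This divergence equals $\frac12P^*\beta^2M$ minus the mutual information between $X$ and its $P^*$ rank-one components. The components are independent, so the mutual information is at most the sum of their informations given all the others. Hence $f_{P^*}\ge P^*f_{\rm RS}-o(1)$. With (A.2) and the upper bound, this gives $f_P\to Pf_{\rm RS}$ for all $P\le P^*$.

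**Exponential concentration for $P=P^*=1$.** Assume $\alpha\beta^4>1$. The function $f_{\rm RS}$ is convex in $\beta^2$ (Miolane, 2017), so it is differentiable outside a countable set. At a point of differentiability, put $\kappa=f_{\rm RS}'(\beta)/(\alpha\beta)>0$.

Let $\Theta=\hat\tau\xi^T/\sqrt N$, define $\Theta^*$ likewise, and let $X^b$ be the data with $\beta^*$ replaced by $b$. The KL bound gives, outside an exponentially unlikely event,

$$\int e^{N\alpha\beta(b-\beta)\langle\Theta,\Theta^*\rangle}d\mathcal P_X=\frac{z(X^b)}{z(X)}\le e^{N(f_{\rm RS}(b)-f_{\rm RS}(\beta)+\varepsilon')}$$

for any fixed $\varepsilon'>0$. Take $b$ close to $\beta$ on either side. Chernoff's bound shows that $|\langle\Theta,\Theta^*\rangle-\kappa|>\varepsilon$ has exponentially small joint probability. By the Nishimori identity, for two posterior samples,

$$|\langle\Theta,\Theta'\rangle-\kappa|>\varepsilon\quad\text{is negligible}.\tag{C.1}$$

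The event $|\xi|^2>2N$ is negligible for the same reason. For small $c$, (C.1) shows that the barycenters of $\Theta$ over any two subsets of $\{|\xi|^2\le2N\}$ of mass at least $e^{-cN}$ have inner product within $2\varepsilon$ of $\kappa$. They are therefore within $\sqrt{8\varepsilon}$ of each other. Taking half-spaces, every bounded linear functional of $\Theta$ concentrates up to a negligible event, even if it depends on the teacher.

Let $u$ be the top left singular vector of $X$. For $\alpha\beta^4>1$, its singular value separates from the bulk and $|u\cdot\hat\tau^*|$ has a positive limit (Benaych-Georges & Nadakuditi, 2012). Gaussian concentration, applied to the top two singular values and to a smoothed spectral projection, makes deviations exponentially unlikely. By the Nishimori identity, $|u\cdot\hat\tau|$ concentrates at the same limit. Since $(u\cdot\hat\tau)m$ is a bounded linear functional of $\Theta$, the value $|m|\ge\kappa-\varepsilon$ concentrates up to a negligible event.

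Its center is deterministic up to $o(1)$. Indeed, after normalizing $|\xi^*|^2=N$, the free entropy of an interval of values of $|m|$ concentrates around a number that does not depend on the teacher, by symmetry. In a fine grid, the interval maximizing this number has mass $e^{-o(N)}$ and must be close to the center. The center is thus $m_1+o(1)$.

**Conclusion.** The posterior of $P$ units is at most $e^{o(N)-M\Lambda(\beta^2s)}\mathcal P_X^{\otimes P}$. So $s^\circ$ is small and each $m^\nu$ is close to an axis, up to negligible events. Within $\varepsilon$ of the axis $e$, we have $\mathcal P_X\le e^{O(\varepsilon N)}\mathcal P_{X_e}$. For small $\varepsilon$, the previous step therefore shows that $|m^\nu|$ is close to $m_1$. By (C.1), two units on the same axis would have $|s^{\mu\nu}|\ge\kappa/2$, which is excluded. ∎

## Appendix D. The hidden-layer partition function

We need estimates on $\Lambda$ that do not depend on $P$. Gibbs' variational principle states that, for any law $p$ on $\{\pm1\}^P$,

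$$\Lambda(J)\ge\tfrac12\langle J^\circ,\mathbb E_p\tau\tau^T\rangle-\mathrm{KL}(p),\tag{D.1}$$

where $\mathrm{KL}(p)$ is the divergence from the uniform law.

**Lemma 4.** *For every $\eta\in(0,1)$ there is $r>0$ such that $\Lambda(J)\ge\frac{1-\eta}4\|J^\circ\|_F\min(\|J^\circ\|_F,r)$ in every dimension. In particular, $\Lambda(J)\ge c\|J^\circ\|_F-1$ for an absolute constant $c>0$.*

*Proof.* The variable $q=\frac12\tau^TJ^\circ\tau$ has mean zero and variance $\frac12\|J^\circ\|_F^2$. Bonami's inequality gives $\|q\|_4\le3\|q\|_2$ (O'Donnell, 2014, Chapter 9). For small $J^\circ$, use $e^q\ge1+q+q^2/2+q^3/6$. Convexity along rays gives the rest. ∎

**Lemma 5.** *Given $k,r,\varepsilon$, there are $\delta,K$ with the following property. Suppose that $U$ has at most $k$ orthonormal columns, that its rows $U_\mu$ have norm at most $\delta$, and that $|b|\le r$. Then some law $p_b$ with $\mathrm{KL}(p_b)\le K$ satisfies*

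$$|\mathbb E\tau-Ub|\le\varepsilon,\qquad\|\mathbb E\tau\tau^T-I-U(bb^T-I)U^T\|_F\le\varepsilon.$$

*Proof.* Let $\chi$ be a smooth even probability density with small support. Let $F(x)$ be $\chi(x-b)$ divided by the standard Gaussian density, and take $p_b\propto F(U^T\tau)$. Under the uniform law, Taylor's formula gives

$$\mathbb E[\tau_\mu F]=U_\mu\cdot\mathbb E\nabla F+O(\delta|U_\mu|),\qquad\mathbb E[\tau_\mu\tau_\nu F]=U_\mu^T(\mathbb E\nabla^2F)U_\nu+O(\delta|U_\mu||U_\nu|)$$

for $\mu\ne\nu$. As $\delta\to0$, the central limit theorem and Gaussian integration by parts give

$$\mathbb EF\to1,\qquad\mathbb E\nabla F\to b,\qquad\mathbb E\nabla^2F\to bb^T-I+\mathrm{Cov}(\chi),$$

uniformly in $U$ and $b$. Since $\sum_\mu|U_\mu|^2\le k$, the Taylor errors and the diagonal of $U(bb^T-I)U^T$ have Frobenius norm $O(\delta)$. Finally, $\mathrm{KL}(p_b)\le\log(\sup F/\mathbb EF)$. ∎

**Lemma 6.** *Given $k,n,K$ and $\theta\in(0,1)$, there are $\delta,c_0$ with the following property. Let $C=\mathbb E\tau\tau^T$ for a random $\tau\in\{\pm1\}^P$, with $\|C\|\le K$. Let $H$ be a set of at most $n$ coordinates. Let $U$ be as in Lemma 5, with rows of norm at most $\delta$ that vanish on $H$. If $\Pi$ projects onto the span of the coordinates in $H$ and the columns of $U$, then*

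$$\Lambda(J)\ge\tfrac\theta2\langle J^\circ,\Pi(C-I)\Pi\rangle-c_0\quad\text{for all }J.$$

*Proof.* Put $b=U^T\tau$, so that $\mathbb E|b|^2\le kK$. With $w$ a vector of independent uniform signs, let

$$b'=b\,1_{|b|\le r}+\big(\mathbb E[bb^T1_{|b|>r}]\big)^{1/2}w.$$

Then $|b'|\le r+\sqrt{kK}$, $\mathbb Eb'b'^T=\mathbb Ebb^T$ and $\|\mathbb E\tau_H(b'-b)^T\|_F\le\sqrt n\,kK/r$.

Let $\tau'$ agree with $\tau$ on $H$, and draw its other coordinates from $p_{b'}$. Given $\varepsilon>0$, choose $r$ large and then $\delta$ small. Lemma 5 gives $\|\mathbb E\tau'\tau'^T-I-\Pi(C-I)\Pi\|_F\le\varepsilon$. By convexity, the divergence of the law of $\tau'$ is at most a constant $K'$ independent of $P$. So (D.1) yields

$$\Lambda(J)\ge\tfrac12\langle J^\circ,\Pi(C-I)\Pi\rangle-\varepsilon\|J^\circ\|_F-K'.$$

Take $\varepsilon=(1-\theta)c$, and average this inequality with the linear bound of Lemma 4 using weights $\theta$ and $1-\theta$. ∎

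## Appendix E. Lower bounds for Gaussian patterns

In Appendices E and F, implicit constants depend only on $t,t_*,P^*$. Define

$$\Sigma=XX^T/N,\quad\Sigma_0=GG^T/N,\quad A=\sqrt{t_*}\,Q^{1/2}\hat\tau^{*T},\quad\tilde L=A^TA,\quad B=\hat\tau^T\tilde L\hat\tau.$$

We have $AA^T=L+o(1)$ and $\operatorname{tr}\tilde L=O(1)$. For $\alpha<1$, the standard bounds on the singular values of $G$ and the estimate $\|G\xi^{*T}\|_F=O(\sqrt{MN})$ give

$$\|\Sigma_0-I\|\le3\sqrt\alpha,\qquad\|\Sigma-\Sigma_0-\tilde L\|_*+\|\xi^*X^T/N-Q^{1/2}A\|_F=O(\sqrt\alpha).\tag{E.1}$$

For a positive definite $P\times P$ matrix $Y$, Gaussian integration gives

$$\frac2N\log\mathbb E_\xi\,e^{\frac\beta{\sqrt N}\operatorname{tr}\tau^TX\xi^T-\frac N2\langle(1+t)Y-I,\,s\rangle}=\rho\operatorname{tr}(Y^{-1}\hat\tau^T\Sigma\hat\tau)-\log\det Y-P\log(1+t).\tag{E.2}$$

The corresponding tilted law $\mathcal N_{\tau,Y}$ of $\xi$ has independent Gaussian columns with covariance $Y^{-1}/(1+t)$. Under it, the means of $m$ and $s$ are

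$$\bar m=\frac{\sqrt t}{1+t}\frac{\xi^*X^T}N\hat\tau Y^{-1},\qquad\bar s=\frac{Y^{-1}+\rho Y^{-1}\hat\tau^T\Sigma\hat\tau Y^{-1}}{1+t}.\tag{E.3}$$

For $x\ge0$, let $y(x)\ge1/2$ be the positive root of $(1+\rho)y^2-y=\rho x$. Set

$$\omega(x)=\rho x/y-\log y+(1+\rho)(y-1)-\rho x.$$

Then $\omega'=\rho/y-\rho$, $\omega(1)=\omega'(1)=0$ and $|\omega''|\le\rho^2/y^3\le8\rho^2$. With $c(\ell)=1+(1+\rho)\ell/\rho$, we also have

$$y\big((1+\ell)c(\ell)\big)=1+\ell,\qquad\rho\ell c(\ell)+\omega\big((1+\ell)c(\ell)\big)=g(\ell).\tag{E.4}$$

**Lemma 7.** *Let $\alpha<1$, and let $\tau\in\{\pm1\}^{M\times n}$ be chosen as a random function of $\tau^*$ alone. For $P\ge n$,*

$$2\Delta_P\ge\rho\operatorname{tr}B+\operatorname{tr}\omega(C+B)-n(3\rho\sqrt\alpha+2\alpha).$$

*Proof.* By Lemma 2, we may take $P=n$. Keep only this $\tau$ in (A.1), at a cost of $\alpha n\log2$. Independence from $G$ gives $\hat\tau^T\Sigma\hat\tau=C+B+o(1)$.

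Choose $Y=y(C+B)$. By (E.3), $s\to\frac{1+\rho}{1+t}I$ under $\mathcal N_{\tau,Y}$, so $\Lambda(\beta^2s)\to0$. There, the exponent of (A.1) exceeds that of (E.2) by $\frac N2(1+\rho)\operatorname{tr}(Y-I)+o(N)$. It follows that

$$2f_n\ge\operatorname{tr}\omega(C+B)+\rho(n+\operatorname{tr}B)-n\log(1+t)-2\alpha n\log2-o(1).$$

Finally, (E.1) and (E.2) give $2f_{\rm SG}\le\rho(1+3\sqrt\alpha)-\log(1+t)+o(1)$. ∎

**General teacher.** Fix $\eta>0$. Let $\ell_1,\dots,\ell_k$ be the eigenvalues of $L$ exceeding $\eta$, with unit eigenvectors $u_j$. For a row $\tau_a^*$, define $b\in\mathbb R^k$ by

$$b_j=\sqrt{t_*c(\ell_j)/\ell_j}\;u_j^TQ^{1/2}\tau_a^*.$$

Then $|b|=O(\eta^{-1/2})$. Draw row $a$ of $\tau$ from the law $p_b$ of Lemma 5, with accuracy $\eta$. Take the columns of $U$ to be constant on disjoint blocks, so that the number $n$ of units depends only on $\eta,t,t_*,P^*$. By the law of large numbers,

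$$C=I+U\operatorname{diag}(c(\ell_j)-1)U^T+O(\eta),\qquad B=U\operatorname{diag}(\ell_jc(\ell_j))U^T+O(\eta)$$

in Frobenius norm. The gradient of $\operatorname{tr}\omega$ at $C+B$ has Frobenius norm at most $8\|C+B-I\|_F=O(1)$. Lemma 7 and (E.4) therefore give

$$2\Delta_P\ge\operatorname{tr}g(L)-O(\eta)\tag{E.5}$$

once $P$ and $\beta$ exceed a constant depending on $\eta,t,t_*,P^*$.

**Uncorrelated teacher.** Let $Q=I$ and $t_*=t$, so that $c(t)=2(1+t)$. For $n\ge8(1+t)$, choose an integer $k\equiv n\pmod2$ with $0\le k-\sqrt{nc(t)}\le2$. Use $P^*$ blocks of $n$ units. In block $\gamma$, draw row $a$ uniformly subject to $\sum_\mu\tau_{a\mu}=k\tau^*_{a\gamma}$.

The limits of $C$ and $B$ are block diagonal. Put $x=k^2/n$. On the constant vector of a block, their eigenvalues are $x$ and $tx$. On its complement, they are $1-\frac{x-1}{n-1}$ and $0$.

The function $x\mapsto\rho tx+\omega((1+t)x)$ is stationary at $c(t)$, where it equals $g(t)$. For $x\ge c(t)$, its second derivative is at most $\rho^2/(1+t)$ in absolute value. Moreover, $(x-c(t))^2\le128(1+t)/n$. Using $|\omega''|\le8\rho^2$ for the other eigenvalues, we obtain, for $P\ge nP^*$ and an absolute constant $K_1$,

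$$2\Delta_P\ge P^*\big[g(t)-K_1t^2/n-n(3\rho\sqrt\alpha+2\alpha)\big].\tag{E.6}$$

## Appendix F. The distributed solution for Gaussian patterns

This Appendix proves Theorem 3. For each $\tau$, we replace $\Lambda$ by an affine lower bound, which makes the integral over $\xi$ Gaussian.

### F.1. A bound for each hidden configuration

Let $Y_0\succeq I/2$, and let $D$ be the diagonal part of $Y_0-I$. Call $Y_0$ *admissible with cost $c_0$* if $\|D\|\le1/4$ and

$$\Lambda(J)\ge\frac1{2\rho}\langle J^\circ,Y_0\rangle-c_0\quad\text{for all }J.$$

Choose an admissible $Y_0$ for each $\tau$, and put $Y=Y_0-D$. The exponent of (A.1) is at most that of (E.2) plus $Mc_0$. We divide by $z(G)^P$, which (E.2) also expresses as an average over $\tau$. For every event $\mathcal B$, this gives

$$\text{posterior}(\mathcal B)\le e^{-N\Delta_P+o(N)}\max_\tau e^{N\Psi(\tau)}\mathcal N_{\tau,Y}(\mathcal B),\tag{F.1}$$

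$$2\Psi=\rho\operatorname{tr}\big(Y^{-1}\hat\tau^T\Sigma\hat\tau-\hat\tau^T\Sigma_0\hat\tau\big)-\log\det Y+2\alpha c_0.$$

We have $\|D\|_*\le\|Y_0-I\|_*$ and

$$Y^{-1}-Y_0^{-1}-D=(Y_0^{-1}-I)DY^{-1}+D(Y^{-1}-I).$$

The right side has nuclear norm $O(\|D\|\,\|Y_0-I\|_*)$. Differentiating $\log\det(Y_0-uD)$ in $u$ shows that $\log\det Y=\log\det Y_0-\operatorname{tr}D$ up to the same error. Since $\operatorname{tr}DC=\operatorname{tr}D=\operatorname{tr}(Y_0-I)$, Eq. (E.1) gives

$$\begin{aligned}2\Psi={}&\rho\operatorname{tr}\big[(Y_0^{-1}-I)C+Y_0^{-1}B\big]-\log\det Y_0+(1+\rho)\operatorname{tr}(Y_0-I)\\&+2\alpha c_0+O\big(\|C\|(1+\|Y_0-I\|_*)(\|D\|+\sqrt\alpha)\big).\end{aligned}\tag{F.2}$$

The spin-glass energy of order $P$ has cancelled.

### F.2. Strongly aligned hidden units

Suppose that $\lambda=\|C\|$ is large. Let $e$ be a top left singular vector of $\hat\tau$, so that $\hat\tau^Te=\sqrt\lambda\,v_1$ for a top eigenvector $v_1$ of $C$. With $k=P^*+1$, put

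$$W=\hat\tau^T(A^T,e)\in\mathbb R^{P\times k},\qquad Y_0=I+\frac{2k}\lambda WW^T.$$

The rows of $W$ are $O(1)$ and $\|W\|_F^2=O(\lambda)$. Hence $\|D\|=O(1/\lambda)$ and $\|Y_0-I\|_*=O(1)$.

To check admissibility, let $w$ be uniform on $\{\pm1\}^k$. Take conditionally independent spins with mean vector $\sqrt{2k/(\rho\lambda)}\,Ww$, whose entries lie in $[-1,1]$ for large $\lambda$. Their off-diagonal correlations are $Y_0^\circ/\rho$. A spin of mean $x$ has divergence at most $x^2$, so (D.1) gives cost $O(1)$.

Since $WW^T=B+\lambda v_1v_1^T$, $C\succeq\lambda v_1v_1^T$ and $Y_0\succeq I$, the first trace in (F.2) is at most

$$\operatorname{tr}(Y_0^{-1}WW^T)-\lambda\le-\lambda/2.$$

Thus $2\Psi\le-\rho\lambda/2+O(1+\lambda\sqrt\alpha)$. There is therefore a constant $K_0\ge1$ such that, for small $\alpha$, $\Psi\le-1$ whenever $\|C\|>K_0$.

### F.3. The remaining configurations

Now let $\|C\|\le K_0$. Fix a small $\eta>0$ and a unit vector $v\in\mathbb R^P$. Put $W=(\hat\tau^TA^T,v)$, so that $\|W\|_F^2\le K_2=O(1)$. We construct a projection that nearly preserves $W$ and to which Lemma 6 applies.

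Set $\delta_0=1$ and $n_j=K_2/\delta_j^2$. Choose $\delta_{j+1}<\delta_j$ such that $(1+n_j)\delta_{j+1}^2\le\eta^3$, and such that Lemma 6 holds with $\delta=\delta_{j+1}/\eta$ for the parameters $P^*+1$, $n_j$, $K_0$ and $\theta=1/(1+\rho)$.

For some $j\le K_2/\eta^2$, the rows of $W$ with norms in $(\delta_{j+1},\delta_j]$ have total squared norm at most $\eta^2$. Let $H$ index the rows of norm above $\delta_j$, so that $|H|\le n_j$. Let $W'$ be $W$ with all rows of norm above $\delta_{j+1}$ set to zero. Let $U$ collect the left singular vectors of $W'$ with singular values above $\eta$. Its rows have norm at most $\delta_{j+1}/\eta$, and the projection $\Pi$ of Lemma 6 satisfies $\|(I-\Pi)W\|\le2\eta$.

We choose

$$Y_0=I+\frac\rho{1+\rho}\Pi(C-I)\Pi.\tag{F.3}$$

The matrix $D$ vanishes on $H$ and has entries $O(\delta_{j+1}^2/\eta^2)$ elsewhere. Also, $\|Y_0-I\|_*=O(1+n_j)$. Therefore $\|D\|+\|D\|_F^2=O(\eta)$. By Lemma 6, applied to a uniformly chosen row of $\tau$, $Y_0$ is admissible with a cost bounded in terms of $\eta$. The second line of (F.2) is then $O(\eta)$ for $\beta$ large, uniformly in $P$ and $\tau$. We may also replace $B$ by $\Pi B\Pi$, with error $O(\eta)$.

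Write $\hat\tau\Pi=V(\Pi C\Pi)^{1/2}$ with $V^TV=\Pi$, and put $\tilde Y=I+V(Y_0-I)V^T$. On the range of $\Pi$, we have $\rho\Pi C\Pi=(1+\rho)Y_0-I$. The terms without $B$ in the first line of (F.2) therefore add up to $\operatorname{tr}(I-\tilde Y^{-1})-\log\det\tilde Y$. The same relation gives

$$\rho\,\hat\tau\Pi Y_0^{-1}\Pi\hat\tau^T=\rho VV^T+I-\tilde Y^{-1}.$$

With $d(x)=x-1-\log x$, collecting terms yields

$$2\Psi=\operatorname{tr}g(L)-\mathcal E+O(\eta),\tag{F.4}$$

$$\mathcal E=\rho\operatorname{tr}\big[\tilde L(I-VV^T)\big]+\operatorname{tr}d\big(\tilde Y^{-1/2}(I+\tilde L)\tilde Y^{-1/2}\big).$$

Both terms of $\mathcal E$ are non-negative. Applying (F.1) to the whole space gives $2\Delta_P\le\operatorname{tr}g(L)+O(\eta)$. Together with (E.5), this proves (6).

### F.4. Order parameters

Combine (E.5), (F.1) and (F.4) with Gaussian concentration under $\mathcal N_{\tau,Y}$, whose exponential rate does not depend on $P$. Outside a negligible event,

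$$\|C\|\le K_0,\qquad\mathcal E=O(\eta),\qquad\|m-\bar m\|_F+|v^T(s-\bar s)v|=O(\sqrt\eta).$$

The spectra of $\tilde Y$ and $I+\tilde L$ lie in a fixed compact subset of $(0,\infty)$. So $\mathcal E=O(\eta)$ implies

$$\|\tilde Y-I-\tilde L\|_F=O(\sqrt\eta),\qquad AVV^TA^T=L+O(\eta).\tag{F.5}$$

Let $\phi(y)=y^{-1}\sqrt{((1+\rho)y-1)/\rho}$, so that $\hat\tau\Pi Y_0^{-1}=\phi(\tilde Y)V$. By (F.5), the spectrum of $\tilde Y$ stays above $1-O(\sqrt\eta)$, where $\phi$ is Lipschitz. Using (E.1), (E.3) and $A\phi(I+A^TA)=\phi(I+AA^T)A$, we get

$$m=\frac{\sqrt t}{1+t}Q^{1/2}\phi(I+L)AV+O(\sqrt\eta)\tag{F.6}$$

in Frobenius norm. Since $t\ell\,\phi(1+\ell)^2/(1+t)^2=h(\ell)$, Eq. (F.5) gives the formula for $mm^T$.

The squared column norms of $AV$ are the diagonal entries of $V^T\tilde LV$. By (F.5), this matrix is within $O(\sqrt\eta)$ of $Y_0-I$ in Frobenius norm. The diagonal part of $Y_0-I$ is $D$, and $\|D\|_F^2=O(\eta)$. Hence (F.6) gives $\sum_\nu|m^\nu|^4=O(\eta)$.

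Next, $\|\Sigma-\tilde Y\|=O(\sqrt\eta)$ and $|v-\Pi v|\le2\eta$. Since $1/y+\rho y\phi(y)^2=1+\rho$, Eq. (E.3) gives

$$(1+t)\,v^T\bar sv=(Vv)^T\big[\tilde Y^{-1}+\rho\tilde Y\phi(\tilde Y)^2\big]Vv+O(\sqrt\eta)=1+\rho+O(\sqrt\eta).$$

A union bound over a finite $1/4$-net of vectors $v$ completes the proof of (7).

Finally, let $Q=I$, $t_*=t$ and $\beta\ge P^2$. Take $\Pi=I$ in (F.3), so that $D=0$. This choice is admissible with cost $P\log2$: apply (D.1) to the mixture of the empirical law of the rows of $\tau$ and the uniform law, with weights $\frac1{1+\rho}$ and $\frac\rho{1+\rho}$. The second line of (F.2) is $O(P/\beta)$. Eq. (E.6) with $n=\lfloor P/P^*\rfloor$ gives (E.5) with $\eta=1/P$. The argument above then yields $\sum_\nu|m^\nu|^4=O(1/P)$. The reverse bound follows from $\sum_\nu|m^\nu|^4\ge(\operatorname{tr}mm^T)^2/P$. ∎

## Appendix G. Failure of one-to-one learning

### G.1. Proof of Theorem 2(a)

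We have $t-\log(1+t)\ge\rho t/2$, so $g(t)\ge\frac32\rho t$. The hypothesis on $\alpha$ gives

$$\sqrt\alpha/\rho=\sqrt\alpha+(\alpha\beta^4)^{-1/2}\le2/\sqrt K.$$

In (E.6), take $n=\lceil K_3(1+t)\rceil$. The two error terms add up to at most

$$\rho t\big[K_1/K_3+2K_3(3\sqrt\alpha/\rho+2\alpha/\rho^2)\big].$$

Choosing $K_3$ and then $K$ to be large absolute constants gives $2\Delta_P\ge1.4\,\rho tP^*$.

For $Q=I$, we have $\|\Sigma-\Sigma_0\|\le t+2\sqrt{\alpha t}+o(1)\le1.1\,t$, because $\beta^4\ge K^2$. By (E.2), $\frac1N\log z(X)\le f_{\rm SG}+0.55\,\rho t+o(1)$.

Drop $\Lambda\ge0$, apply this bound to the units in $\mathcal A$, and apply Lemma 3 on a finite cover to the others. The configurations with $\sum_{\nu\notin\mathcal A}|m^\nu|^2\le\delta$ have free entropy at most

$$Pf_{\rm SG}+0.55\,\rho tP^*+\tfrac12\alpha\beta^4\delta+o(1).$$

They are negligible for $\delta=\rho P^*/(5\beta^2)$. ∎

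### G.2. Proof of Theorem 2(b)

Let $F_0=\mathbb E\log\cosh(\beta\zeta)$ and $\Gamma(x)=\mathbb E\log\cosh(\beta^2x+\beta\zeta)-F_0$. The function $\Gamma''$ is a Gaussian convolution of a rescaled $\operatorname{sech}^2$, so it is strictly decreasing on $x>0$. Hence $\Gamma'(x)/x$ is strictly decreasing, and $\Gamma$ is increasing and strictly concave in $x^2$. In particular,

$$\Gamma_0=4\Gamma(1/2)-\Gamma(1)>0.$$

For binary $\xi$, the sum $\sum_a\log\cosh(\beta X_a\cdot\xi/\sqrt N)$ is $\beta\sqrt M$-Lipschitz in $G$. By a union bound, it is within $2\beta\sqrt\alpha\,N$ of its conditional mean for all $2^N$ patterns. Since $|m^\nu|\le1+o(1)$, concavity and Jensen's inequality give, up to $o(1)$,

$$0\le f_{\rm SG}-\alpha(F_0-\beta^2/2)\le2\beta\sqrt\alpha,\qquad\tfrac1N\log z(X)\le f_{\rm SG}+\alpha\Gamma(1)+2\beta\sqrt\alpha.\tag{G.1}$$

Take $n\le P$ patterns built from $\xi^*$ alone, each with its magnetization along one axis in the limit. Keeping only this configuration and using Lemma 2, we obtain

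$$\Delta_P\ge\alpha\Big[\sum_{\nu\le n}\Gamma(|m^\nu|)-\Lambda(\beta^2s)\Big]-n(1+2\beta\sqrt\alpha).\tag{G.2}$$

Use the four copies of Section 3.2 for one teacher pattern and exact copies for the others. Then $n=P^*+3$, $s\to I$, and the bracket tends to $P^*\Gamma(1)+\Gamma_0$.

By (G.1) and Lemma 3, the configurations violating (5) have free entropy at most

$$Pf_{\rm SG}+P^*\big(\alpha\Gamma(1)+2\beta\sqrt\alpha\big)+\tfrac12\alpha\beta^4\delta+o(1).$$

With $\delta=\Gamma_0/\beta^4$, they are negligible for all $\alpha\ge\alpha_0(\beta,P^*)$. ∎

### G.3. Proof of Theorem 4

Fix a small $\eta>0$ and an integer $n=2j^2\ge1/\eta$. Use $P^*$ blocks of $n$ units. In block $\gamma$, draw each column uniformly subject to $\sum_\nu\xi_i^\nu=2j\xi_i^{*\gamma}$. Each unit has limiting magnetization $1/j$. The limiting overlaps are $1/(n-1)$ within a block and zero between blocks.

As $\beta\to0$, we have $\Gamma(x)\sim\frac12\beta^4x^2$ and $\Lambda(\beta^2s)\sim\frac14\beta^4\|s-I\|_F^2$. For $K$ large, (G.2) therefore gives

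$$\Delta_P\ge\alpha\beta^4\big(\tfrac34P^*-O(\eta)\big).\tag{G.3}$$

By Lemma 3, the configurations near a given $(m,s)$ have free entropy at most

$$Pf_{\rm SG}+\tfrac12\alpha\beta^4\|m\|_F^2-\alpha\Lambda(\beta^2s),$$

up to an error that vanishes with the size of the neighborhood. Let $\Pi$ be a projection of rank $P^*$ whose range contains the rows of $m$. Since $s\succeq m^Tm-o(1)$,

$$\|m\|_F^2\le\operatorname{tr}\Pi s+o(1)\le P^*+\sqrt{P^*}\,\|s-I\|_F+o(1).$$

For small $\beta$, Lemma 4 and (G.3) show that $\|s-I\|_F$ is bounded by a constant depending only on $P^*$, outside a negligible event. On this set, Lemma 4 bounds the excess free entropy divided by $\alpha\beta^4$, up to $O(\eta)$, by

$$\tfrac12\|m\|_F^2-\tfrac14\|s-I\|_F^2=\tfrac34P^*-\tfrac14\|s-I-\Pi\|_F^2-\tfrac12\operatorname{tr}\Pi(s-m^Tm).$$

By (G.3), both subtracted terms are $O(\eta)$ outside a negligible event. Hence, in Frobenius norm,

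$$m^Tm=2\Pi+O(\sqrt\eta)=2(s-I)+O(\sqrt\eta).$$

The first equality gives $mm^T=2I+O(\sqrt\eta)$. Since $s-I$ has zero diagonal, the second gives $\sum_\nu|m^\nu|^4=O(\eta)$. ∎

## References

Ali, A., Boursier, J., Chen, H.-B., Ho, F.-H., Issa, V., & Mourrat, J.-C. (2026). Free energy of the Hopfield model. arXiv:2611.03306.

Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N., & Zdeborová, L. (2018). The committee machine: Computational to statistical gaps in learning a two-layers neural network. *NeurIPS*.

Barra, A., Genovese, G., Sollich, P., & Tantari, D. (2017). Phase transitions in restricted Boltzmann machines with generic priors. *Physical Review E*, 96, 042156.

Benaych-Georges, F., & Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111, 120–135.

Carlen, E. A., & Soffer, A. (1991). Entropy production by block variable summation and central limit theorems. *Communications in Mathematical Physics*, 140, 339–371.

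Chatterjee, S. (2009). Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

Chen, H.-B., Ho, F.-H., & Issa, V. (2026). Free energy of non-convex vector spin glasses. arXiv:2610.18744.

Frankle, J., & Carbin, M. (2019). The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14, 1771–1800.

Hou, T., Wong, K. Y. M., & Huang, H. (2019). Minimal model of permutation symmetry in unsupervised learning. *Journal of Physics A*, 52, 414001.

Huang, H. (2017). Statistical mechanics of unsupervised feature learning in a restricted Boltzmann machine with binary synapses. *Journal of Statistical Mechanics*, 053302.

Korada, S. B., & Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*, 57, 2440–2450.

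Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: The non-symmetric case. arXiv:1702.00473.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Rousseau, J., & Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73, 689–710.

Schwarze, H. (1993). Learning a rule in a multilayer neural network. *Journal of Physics A*, 26, 5781.

Smolensky, P. (1986). Information processing in dynamical systems: Foundations of harmony theory. In *Parallel Distributed Processing*, Vol. 1. MIT Press.

Thériault, R., Tosello, F., & Tantari, D. (2025). Modeling structured data learning with Restricted Boltzmann machines in the teacher–student setting. *Neural Networks*. arXiv:2410.16150.

*Two-fluid kernel renormalization: Condensation of hidden units in Bayesian neural networks* (2026). arXiv:2612.35680.

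Xu, Y., Krzakala, F., & Zdeborová, L. (2025). Learning with Restricted Boltzmann Machines: Asymptotics of AMP and GD in high dimensions. arXiv:2505.18046.
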